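# A Nearly Quadratic Query Lower Bound for Polynomial Time Learning of Simple Deterministic Languages from MAT and a Representative Sample

Claude

*Autonomous unpublished manuscript*

**SUMMARY** We study how the number of queries needed to learn a simple deterministic language depends on the length $l$ of the longest sample word or counterexample. Let $n$ bound the numbers of nonterminals and of sample words. Over four terminals and for $66\log l\le n\le l$, every learner with hypotheses of polynomial size needs $\Omega(nl^2/\log^3 l)$ membership and equivalence queries, even if it is randomized and receives a representative sample. The exponent 2 is optimal: over a fixed alphabet, $O(n^2l^2\log n)$ queries of polynomial size suffice for a learner working in polynomial space. If arbitrary context-free hypotheses of polynomial size are allowed, $\Omega(l/\log l)$ queries are still needed for grammars with $O(\log^2 l)$ nonterminals. The same construction rules out polynomial time learning from compressed words. No complexity assumption is used.

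**key words:** *learning via queries, simple deterministic languages, representative sample, lower bound, prefix codes*

## 1. Introduction

A minimally adequate teacher (MAT) answers membership queries and equivalence queries. Angluin showed that regular languages can be learned in polynomial time from such a teacher [2], and also from membership queries and a representative sample [1]. Ishizaka [10] gave a polynomial time learner for simple deterministic languages whose hypotheses are general context-free grammars. Tajima, Tomita and Wakatsuki [15] obtained simple deterministic hypotheses by giving the learner a representative sample in addition to MAT. Learning from such a sample and membership queries was later developed in [16].

The time bound of [15] is polynomial in the size of the grammar, the size of the sample, and the length $l$ of the longest word received. As observed there, $l$ can be exponential in the size of the grammar. Long words also underlie the negative result of de la Higuera [9] on characteristic sets. But the time needed to read a long word does not show that many queries are needed. For finite automata, the number of queries need only grow logarithmically with the length of the counterexamples [14]. For multiplicity tree automata, large counterexamples can be processed in compressed form [13]. One could hope to improve the theorem of [15] in either way.

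We show that neither improvement is possible. Any polynomial time learner in the setting of [15] must ask nearly $l^2$ queries, already for grammars with $O(\log l)$ nonterminals. We also show that the exponent 2 is exact when the queries have polynomial size and the computation between them is not charged. Lower bounds for finite automata have been studied in [4], [12]. They give bounds polynomial in the number of states, which for our grammar sizes is only polylogarithmic in $l$. We know of no earlier lower bound of order $l^{\Omega(1)}$ for such small simple deterministic grammars under MAT.

Our lower bounds use Angluin's adversary [3] for languages any two of which have the same intersection. What has to be constructed is a family of very small grammars which share a representative sample, and whose common part cannot be used as a hypothesis. The upper bound follows the majority vote method of Hegedűs [7] and Hellerstein et al. [8]. It also uses a lemma of Ishizaka [10] and a truncated version of the prime factorization of prefix codes, which Bastien et al. [5] applied to simple grammars.

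## 2. Definitions

### 2.1 Basic Definitions

Let $G=(N,\Sigma,P,S)$ be a context-free grammar. Its *size* is $|N|$ plus the total length of its rules. We write $L_G(\gamma)$ for the set of terminal words derived from $\gamma$, and $L(G)=L_G(S)$. Logarithms are to base 2.

The grammar is *simple deterministic* [11] if every rule has the form $A\to a\beta$ with $a\in\Sigma$ and $\beta\in N^*$, and each pair $(A,a)$ has at most one rule. It is in *2-standard form* if always $|\beta|\le2$. Target grammars are in this form, and each of their nonterminals occurs in the derivation of some word.

For a language $X$, let $u^{-1}X=\{v\mid uv\in X\}$, and let $\min X$ be the set of words of $X$ having no proper prefix in $X$. We call $X$ *prefix-free* if $X=\min X$.

In a simple deterministic grammar, $L_G(\gamma)$ is prefix-free for every $\gamma\in N^*$. For $u\in\Sigma^*$, there is at most one $\gamma\in N^*$ with a leftmost derivation $S\Rightarrow^*u\gamma$. We call it the *stack after* $u$. If it exists then $u^{-1}L(G)=L_G(\gamma)$, and otherwise $u^{-1}L(G)$ is empty.

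For a terminal $c$ and $j\ge1$, we use a nonterminal $[c^j]$ with the single rule
$$[c^j]\to c\,[c^{\lfloor (j-1)/2\rfloor}]\,[c^{\lceil (j-1)/2\rceil}],$$
where $[c^0]$ stands for the empty string. It generates exactly $c^j$. At each depth of its derivation the exponents lie among two consecutive integers, and the largest is at least halved from one depth to the next. Thus it needs at most $2(\log j+1)$ nonterminals.

### 2.2 A Representative Sample

**Definition 1** ([15])**:** A finite set $Q\subseteq L(G)$ is a *representative sample* of $G$ if every rule of $G$ is used in the derivation of some word of $Q$. □

## 3. Settings of Queries

Let $G_t=(N_t,\Sigma,P_t,S_t)$ be the target and $L_t=L(G_t)$. The learner receives a representative sample $Q$ of $G_t$ and may ask the following queries.

**(1) $MEMBER(w)$.** The teacher tells whether $w\in L_t$.

**(2) $EQUIV(H)$.** Here the hypothesis $H$ is a simple deterministic grammar. The teacher says "yes" if $L(H)=L_t$. Otherwise it returns a *counterexample* of its choice, that is, a word in exactly one of $L(H)$ and $L_t$.

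An *extended* equivalence query [10] allows any context-free grammar $H$.

A learner may be randomized. For every target, sample and teacher, it must output a grammar for $L_t$ with probability at least $2/3$.

**Definition 2:** Let $n=\max\{|N_t|,|Q|\}$. At any moment of a run, let $l\ge1$ be the greatest length of a word in $Q$ or among the counterexamples received so far.

- A nondecreasing function $f$ is a *query bound* of the learner if, at every moment of every run, at most $f(n,l)$ queries have been answered.
- The learner has *polynomial hypotheses* if, for some nondecreasing polynomial $p$, every hypothesis has size at most $p(n,l)$ when it is proposed. □

As usual in MAT learning, time bounds must also hold at every moment. Hence a polynomial time learner has polynomial hypotheses. Our lower bounds put no restriction on the length of membership queries.

## 4. The Main Results

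**Theorem 3:** Let $|\Sigma|=4$. Suppose that a learner of simple deterministic languages from MAT and a representative sample has polynomial hypotheses and query bound $f$. Then
$$f(n,l)=\Omega\!\left(\frac{n\,l^2}{\log^3 l}\right)\qquad\text{for }66\log l\le n\le l,$$
where the implied constant depends on the learner. □

**Theorem 4:** There is a deterministic learner of simple deterministic languages from MAT which has polynomial hypotheses and query bound $O(|\Sigma|\,n^2l^2\log(n+1))$. It does not use the sample. Its membership queries have length at most $4l$, and it works in polynomial space. □

We do not claim that this learner runs in polynomial time. It can be made to do so if P = PSPACE. Therefore raising the exponent of $l$ in Theorem 3, even for polynomial time learners only, would separate these two classes.

**Theorem 5:** Let $|\Sigma|=3$. Suppose that a learner of simple deterministic languages from membership queries, extended equivalence queries and a representative sample has polynomial hypotheses and query bound $f$. Then, with constants depending on the learner, $f(n,l)=\Omega(l/\log l)$ for some $n=O(\log^2 l)$. □

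A *straight-line program* is a context-free grammar with exactly one derivation tree. It serves as a compressed description of the word it generates.

**Corollary 6:** Let $|\Sigma|=3$, and let sample words and counterexamples be delivered as straight-line programs. No learner of simple deterministic languages runs in time polynomial in $n$ and the size of the largest program received so far. This holds even with compressed membership queries and extended equivalence queries. □

## 5. The Lower Bound

Let $\Sigma=\{0,1,a,b\}$ and fix an integer $D\ge5$. For $x=x_1\cdots x_k\in\{0,1\}^*$ and $c\in\{a,b\}$, put
$$w_c(x)=c^D\,x_k\,c^D\,x_{k-1}\cdots c^D\,x_1\,c^D,$$
$$K=\{x\,w_c(x)\mid x\in\{0,1\}^*,\ c\in\{a,b\}\}.$$

A simple deterministic grammar can keep $x$ on its stack, but it forgets the letter $c$ whenever it finishes a stack symbol. Our grammars hide the place where this happens. It lies at one secret offset in a run of $a$'s and at another in a run of $b$'s. A word which changes the letter must get both offsets right.

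### (step 1) constructs a grammar with two secret offsets

For $1\le i,j\le D-1$, put $g(a)=i$ and $g(b)=j$. Take the following rules for all $x\in\{0,1\}$ and $c\in\{a,b\}$:
$$
\begin{aligned}
T&\to x\,T\,B_x, & T&\to c\,[c^{D-g(c)-1}],\\
B_x&\to c\,[c^{g(c)-1}]\,C_{x,c}, & C_{x,c}&\to x\,[c^{D-g(c)}],\\
E&\to c\,[c^{g(c)-1}].
\end{aligned}
$$
They are simple deterministic and in 2-standard form, and they use at most $20+12\log D$ nonterminals. Let $L_{i,j}$ be the language derived from $TE$.

**Lemma 7:** $K$ is a proper subset of every $L_{i,j}$. A word outside $K$ belongs to at most one $L_{i,j}$.

**Proof :** A leftmost derivation from $TE$ first reaches $x\,T B_{x_k}\cdots B_{x_1}E$, where $x=x_1\cdots x_k$ is the longest binary prefix of the word. These $k+2$ nonterminals then choose letters $c_0,\dots,c_{k+1}\in\{a,b\}$ freely. The resulting word is
$$x\,y_0\,x_k\,y_1\cdots x_1\,y_k,\qquad\text{where } y_h=c_h^{\,D-g(c_h)}\,c_{h+1}^{\,g(c_{h+1})}.$$
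If all the letters equal $c$, this word is $x\,w_c(x)$. Otherwise it is outside $K$, and some $y_h$ equals $a^{D-i}b^j$ or $b^{D-j}a^i$. This is a maximal factor over $\{a,b\}$ in which both exponents are positive, so it determines $(i,j)$. □

### (step 2) refutes every hypothesis for the common part

Put $\lambda(k)=3k+2(k+1)D$.

**Lemma 8:** Let $H$ be a simple deterministic grammar with fewer than $2^k$ nonterminals, and let $z$ be any word. Then $z^{-1}L(H)$ and $K$ disagree on some word of length at most $\lambda(k)$.

**Proof :** Suppose that they agree on all these words. Let $x\in\{0,1\}^k$. Since $H$ generates both $zx\,w_a(x)$ and $zx\,w_b(x)$, the stack after $zx$ has the form $A_x\gamma$. Write
$$w_a(x)=ms,\qquad w_b(x)=m's',$$
where $m,m'\in L_H(A_x)$ and $s,s'\in L_H(\gamma)$.

If $\gamma\ne\varepsilon$, then $ms'$ begins with $a$ and ends with $b$, so $xms'\notin K$. But $zxms'\in L(H)$ and $|xms'|\le\lambda(k)$. Hence $\gamma=\varepsilon$.

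There are distinct $x,y\in\{0,1\}^k$ with $A_x=A_y$. Then $zy\,w_a(x)\in L(H)$ and $y\,w_a(x)\notin K$, a contradiction. □

### (step 3) combines independent copies

Let $d\ge1$, $t=2^d$ and $M=(D-1)^2$. Let $\theta$ assign a pair of offsets $\theta_z$ to each $z\in\{0,1\}^d$. For each $z$, make a separate copy of the rules of (step 1) with offsets $\theta_z$, and call its two main nonterminals $T_z$ and $E_z$. For binary words $y$ and bits $x$, add the rules
$$S_y\to x\,S_{yx}\quad(|y|<d-1),\qquad S_y\to x\,T_{yx}E_{yx}\quad(|y|=d-1).$$
With start symbol $S_\varepsilon$, this gives a grammar $G_\theta$ with at most $33\,t\log D$ nonterminals, and
$$L(G_\theta)=\bigcup_{z\in\{0,1\}^d} z\,L_{\theta_z}.$$
By Lemma 7, these $M^t$ languages are distinct.

Now put
$$Q=\{z\,01\,w_c(01)\mid z\in\{0,1\}^d,\ c\in\{a,b\}\}.$$
It consists of $2t$ words of length $d+3D+4$. Their derivations use all the rules displayed in (step 1) and (step 3), and each $[c^j]$ has only one rule. Thus the same set $Q$ is a representative sample of every $G_\theta$.

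### (step 4) defines the teacher

**Lemma 9:** Let $q=\lfloor tM/12\rfloor$. For every learner, there are $\theta$ and a run with target $G_\theta$ and sample $Q$ such that the following hold.

- At least $q$ queries are answered.
- Among the first $q$ queries, each hypothesis with fewer than $2^k$ nonterminals receives a counterexample of length at most $d+\lambda(k)$, for every $k$.

**Proof :** We describe a teacher for $G_\theta$. Initially every $z\in\{0,1\}^d$ is *hidden*. A *probe* is a test by the teacher of whether $w\in L_{\theta_z}$, where $z$ is hidden and $w\notin K$. It is a *hit* if the answer is yes, and a *miss* otherwise. After a hit, $z$ is no longer hidden. By Lemma 7, the word $w$ of the hit determines $\theta_z$.

The teacher answers $MEMBER(zw)$ by a probe if $z$ is hidden and $w\notin K$. The answer to any other membership query is determined by the earlier hits.

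To answer $EQUIV(H)$, the teacher takes the first hidden $z$ and the first shortest word $w$ on which $z^{-1}L(H)$ and $K$ disagree. Lemma 8 bounds its length.

- If $w\in K$, it returns $zw$, which is a positive counterexample.
- If $w\notin K$, then $zw\in L(H)$, and it makes a probe. After a miss it returns $zw$, which is a negative counterexample. After a hit it starts again with the next hidden $z$.

Once nothing is hidden, the teacher answers correctly in any fixed way.

Fix the random choices of the learner. Stop the run as soon as nothing is hidden, the learner halts, or $q$ queries have been answered. Call $\theta$ *found* if, at the stop, nothing is hidden or the learner has halted with a correct output.

Each query causes at most one miss, and there are at most $t$ hits in all. So the serial numbers of the hits form a subset of $\{1,\dots,q+t\}$ with at most $t$ elements. By induction on the probes, this subset determines the run up to the stop. If $\theta$ is found, the subset therefore determines $\theta$, through the hits or through the output.

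Since $M\ge12$, we have $q+t\le tM/6$. Hence the number of found $\theta$ is at most
$$\sum_{h=0}^{t}\binom{q+t}{h}\le\left(\frac{\mathrm e\,(q+t)}{t}\right)^{t}\le\left(\frac M2\right)^{t}\le\frac{M^t}{4}.$$
For uniformly random $\theta$, the learner is correct with probability at least $2/3$. Thus in some run it is correct although $\theta$ is not found. In this run $q$ queries are answered while some $z$ is still hidden. □

**Proof of Theorem 3 :** Let $p$ bound the sizes of the hypotheses. Let $l$ be large and $66\log l\le n\le l$. Choose

- $k=\Theta(\log l)$ with $2^k>p(l,l)$,
- $D=\lfloor l/(4(k+1))\rfloor$, and
- the largest $d$ with $33\cdot2^d\log l\le n$.

Then $1\le d\le\log l$ and $t=\Omega(n/\log l)$. Each $G_\theta$ has at most $n$ nonterminals, and $|Q|\le n$. Both $d+3D+4$ and $d+\lambda(k)$ are at most $l$.

Consider the first $q$ queries of the run in Lemma 9. As long as all words received have length at most $l$, the next hypothesis has fewer than $2^k$ nonterminals. Its counterexample then again has length at most $l$. By induction,
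$$f(n,l)\ge q=\Omega(tD^2)=\Omega(nl^2/\log^3 l).\qquad\square$$

Lemma 9 also applies to learners whose hypotheses have unrestricted size. With $d=1$, it gives a sample of four words of length $l_q=3D+5$ and targets with $O(\log l_q)$ nonterminals, on which every learner needs $\Omega(l_q^2)$ queries in the worst case. This number is exponential in the size of the target.

## 6. An Example

Let $D=5$, $i=2$ and $j=1$. After the prefix $0$, the string $TE$ has become $TB_0E$. If no further bit is read by $T$, then $T$ yields $a^3$ or $b^4$. Next $B_0$ yields $a^2\,0\,a^3$ or $b\,0\,b^4$, and $E$ yields $a^2$ or $b$.

Two of the eight resulting words are
$$0\,a^5\,0\,a^5\quad\text{and}\quad 0\,b^5\,0\,b^5.$$
They use both rules of $B_0$ and both rules of $E$, yet they say nothing about the offsets. Each of the other six, such as $0\,a^3b\,0\,b^5$, belongs to $L_{2,1}$ and to none of the other fifteen languages.

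An equivalence query for $K$ would force the teacher to reveal a word of the second kind. Lemma 8 shows that no such query can be asked.

## 7. The Upper Bound

In Section 5, each word outside $K$ belongs to only about a $1/D^2$ fraction of the languages $L_{i,j}$, while $K$ has no small grammar even on short words. We now show that this is nearly the extreme case. If small grammars agree somewhat more closely, their majority vote does have a small grammar on short words.

### 7.1 Factorization with Bounded Precision

The next lemma is the idea of Lemma 10 of Ishizaka [10].

**Lemma 10:** Let $X$ be prefix-free. Suppose that $s\in Y$ and that no proper suffix of $s$ is in $Y$. Then $X=\min\{x\mid xs\in XY\}$.

**Proof :** The set $\{x\mid xs\in XY\}$ contains $X$. If $xs=x'y$ with $x'\in X$ and $y\in Y$, then $|y|\ge|s|$, so $x'$ is a prefix of $x$. □

**Definition 11:** A *code* is a nonempty prefix-free language. Let $\|X\|$ be the length of a shortest word of $X$. For codes $X,Y$ and an integer $r\ge0$, write $X\approx_rY$ if $\|X\|=\|Y\|$ and they have the same words of length at most $\|X\|+r$.

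A code $R$ with $\|R\|\ge1$ is an *$r$-prime* if there are no codes $X,Y$ with $\|X\|,\|Y\|\ge1$ and $R\approx_rXY$. □

**Lemma 12:** The following hold for codes.

1. $XY$ is a code and $\|XY\|=\|X\|+\|Y\|$. If $X\approx_rX'$ and $Y\approx_rY'$, then $XY\approx_rX'Y'$.
2. Let $W\approx_rXY$, let $w$ be a prefix of a word of $X$, and let $e=|w|+\|w^{-1}X\|-\|X\|\le r$. Then $w^{-1}W\approx_{r-e}(w^{-1}X)Y$.
3. Every code is $\approx_r$-equivalent to a product of $r$-primes. The sequence of factors is unique up to $\approx_r$.

**Proof :** 1. The first two assertions are immediate. If $x\in X$, $y\in Y$ and $|xy|\le\|XY\|+r$, then $|x|\le\|X\|+r$ and $|y|\le\|Y\|+r$. This gives the third.

2. Since $X$ is prefix-free, $w^{-1}(XY)=(w^{-1}X)Y$. This language agrees with $w^{-1}W$ up to length
$$\|XY\|+r-|w|=\|(w^{-1}X)Y\|+r-e.$$

3. Existence follows by induction on $\|X\|$, the code $\{\varepsilon\}$ being the empty product. For uniqueness, let $RY\approx_rR'Y'$, where $R,R'$ are $r$-primes and $\|R\|\le\|R'\|$. It suffices to show that $R\approx_rR'$ and $Y\approx_rY'$.

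Take shortest words $x'\in R'$ and $y'\in Y'$. Then $x'y'$ is a shortest word of $RY$, so $x'$ has a prefix $x$ which is a shortest word of $R$. Put $Z=x^{-1}R'$. Part 2 with $w=x$ and $e=0$ gives $Y\approx_rZY'$. Hence $(RZ)Y'\approx_rR'Y'$.

For any code $X$, Lemma 10 with $s=y'$ recovers the words of $X$ of length at most $\|X\|+r$ from the words of $XY'$ of length at most $\|XY'\|+r$. Therefore $RZ\approx_rR'$. Since $R'$ is an $r$-prime, $Z=\{\varepsilon\}$, and both equivalences follow. □

### 7.2 A Grammar for the Majority Vote

**Lemma 13:** Let $V$ be a nonempty finite set of simple deterministic grammars, each with at most $\nu$ nonterminals. Let $l\ge1$ and $\delta=1/(64\nu l^2)$. Suppose that each word of length at most $4l$ is generated by a fraction of $V$ which is at most $\delta$ or at least $1-\delta$. Let $F$ be the set of those words for which the second case holds.

Then some simple deterministic grammar in 2-standard form with $O(|\Sigma|\nu l^2)$ nonterminals agrees with $F$ on all words of length at most $l$.

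**Proof :** Probabilities refer to a uniformly random $G\in V$. Any two words of $F$ are generated by a common member of $V$. So $F$ is prefix-free, and $\varepsilon\notin F$. If $F$ has no word of length at most $l$, take a grammar for a single word of length $l+1$.

Otherwise put $F_u=u^{-1}F$, and put $\omega(u)=|u|+\|F_u\|$ when $F_u$ is nonempty. Let $U$ be the set of proper prefixes of the words of $F$ of length at most $l$.

**(step 1) groups the prefixes.** Call $u,u'\in U$ *linked* if, with probability at least $1/(4\nu)$, the stacks after $u$ and $u'$ exist and begin with the same nonterminal. For each $u\in U$, the stack exists and is nonempty with probability at least $1-\delta$. In particular $u$ is linked to itself.

Take any $2\nu$ members of $U$. With probability at least $1-2\nu\delta\ge1/2$, all their stacks exist and are nonempty. In that case at least $\nu$ pairs have the same first nonterminal. There are fewer than $2\nu^2$ pairs, so some pair is linked.

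Let $U_0\subseteq U$ be a maximal set of pairwise unlinked prefixes. Then $|U_0|<2\nu$, and every member of $U$ is linked to a member of $U_0$.

**(step 2) finds a common factor for linked prefixes.** Let $u$ and $u'$ be linked. We show that, for every $r\le l$, the codes $F_u$ and $F_{u'}$ have the same first $r$-prime factor up to $\approx_r$.

Let $v$ be a shortest word of $F_u$. With probability at least $1/(4\nu)-\delta\ge1/(8\nu)$, the grammar generates $uv$ and the two stacks begin with the same nonterminal. This nonterminal derives one of the at most $l$ nonempty prefixes of $v$. So there is a fixed factorization $v=ms$ with $m\ne\varepsilon$ such that the following event $\mathcal E$ has probability at least $1/(8\nu l)$:

- for some $A,\gamma_u,\gamma_{u'}$, the stacks after $u$ and $u'$ are $A\gamma_u$ and $A\gamma_{u'}$, with $m\in L_G(A)$ and $s\in L_G(\gamma_u)$.

Put $X=\min\{x\mid uxs\in F\}$. By the choice of $v$, this is a code with $\|X\|=|m|\ge1$.

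Fix $y\in\{u,u'\}$ and a word $z$ with $|z|\le2l$. Consider the following words:

- $yz$;
- $uz's$ for each prefix $z'$ of $z$;
- $ymz''$ for each suffix $z''$ of $z$;
- $ums''$ for each proper suffix $s''$ of $s$.

There are at most $7l$ of them, each of length at most $4l$. Since $7l\delta<1/(8\nu l)$, some $G$ in $\mathcal E$ agrees with $F$ on all of them. Fix this $G$.

The words $ums''$ are outside $F$, because $v$ is shortest. So no proper suffix of $s$ is in $L_G(\gamma_u)$. Lemma 10 gives $L_G(A)=\min\{x\mid uxs\in L(G)\}$. Hence, for each prefix $z'$ of $z$,
$$z'\in L_G(A)\iff z'\in X.$$
The stack after $ym$ is $\gamma_y$. Hence, for each suffix $z''$ of $z$,
$$z''\in L_G(\gamma_y)\iff z''\in F_{ym}.$$
Together these give
$$z\in F_y\iff z\in L_G(A)L_G(\gamma_y)\iff z\in XF_{ym}.$$

The two outer conditions do not involve $G$. Thus $F_y$ and $XF_{ym}$ agree on all words of length at most $2l$. As $\|F_y\|\le l$, we obtain $F_y\approx_lXF_{ym}$ for both $y=u$ and $y=u'$. By Lemma 12, the $r$-prime factorizations of $F_u$ and $F_{u'}$ both begin with the first factor of $X$.

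**(step 3) makes the rules.** For $0\le r\le l$, consider the first $r$-prime factors of the codes $F_u$ with $u\in U$ and $\omega(u)\le l-r$. Let $\Pi_r$ contain one representative of each of their $\approx_r$-classes. The first two steps give $|\Pi_r|<2\nu$. We claim:

$(*)$ If $F_u$ is nonempty and $\omega(u)\le l-r$, then $F_u$ is $\approx_r$-equivalent to a product of members of $\Pi_r$.

This is clear if $\|F_u\|=0$. Otherwise $F_u\approx_rRY$ with $R\in\Pi_r$. For a shortest $x\in R$, Lemma 12 gives $F_{ux}\approx_rY$, and so $\omega(ux)=\omega(u)$. The claim follows by induction on $\|F_u\|$.

The nonterminals are the pairs $(R,r)$ with $R\in\Pi_r$. Let $a$ be a terminal such that $a^{-1}R$ is nonempty and
$$e=1+\|a^{-1}R\|-\|R\|\le r.$$
Choose $u$ and $Y$ with $\omega(u)\le l-r$ and $F_u\approx_rRY$. By Lemma 12,
$$F_{ua}\approx_{r-e}(a^{-1}R)Y,\qquad \omega(ua)=\omega(u)+e\le l-(r-e).$$
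By $(*)$ and uniqueness of factorization, $a^{-1}R\approx_{r-e}R_1\cdots R_k$ for some $R_1,\dots,R_k\in\Pi_{r-e}$ with $0\le k\le l$. We make the single rule
$$(R,r)\to a\,(R_1,r-e)\cdots(R_k,r-e).$$
For other terminals $a$, the nonterminal $(R,r)$ has no rule.

**(step 4) verifies the rules.** We show by induction on $|w|$ that, if $|w|\le\|R\|+r$, then $(R,r)$ derives $w$ exactly when $w\in R$.

Both statements are false if $w$ is empty, or if $(R,r)$ has no rule for the first letter of $w$. Otherwise let $w=aw'$ and take the rule above. We have
$$|w'|\le\|R_1\|+\cdots+\|R_k\|+r-e.$$
So, if $w'=w_1\cdots w_k$ and $|w_i|\ge\|R_i\|$ for all $i$, then $|w_i|\le\|R_i\|+r-e$ for all $i$.

The inequality $|w_i|\ge\|R_i\|$ holds if $w_i\in R_i$. It also holds if $(R_i,r-e)$ derives $w_i$, since by induction a shorter derived word would belong to $R_i$. The induction hypothesis therefore applies to the factors in both directions. Thus $(R,r)$ derives $w$ exactly when $w'\in R_1\cdots R_k$, and this is equivalent to $w'\in a^{-1}R$.

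Finally apply $(*)$ to $u=\varepsilon$ and $r=l-\|F\|$. It gives a nonempty string $\sigma$ of at most $l$ nonterminals. By the same argument on factors, the language of $\sigma$ agrees with $F$ up to length $l$.

To obtain 2-standard form, take a nonterminal $\langle\beta\rangle$ for each nonempty suffix $\beta$ of $\sigma$ or of the nonterminal part of a right-hand side. For each $\langle A\beta\rangle$ and each rule $A\to a\alpha$, make the rule $\langle A\beta\rangle\to a\langle\alpha\rangle\langle\beta\rangle$, omitting empty brackets. The start symbol is $\langle\sigma\rangle$. This grammar is simple deterministic, generates the language of $\sigma$, and has at most $(2\nu(l+1)|\Sigma|+1)\,l$ nonterminals. □

### 7.3 The Learning Algorithm

Let $\mathcal G_\nu$ be the set of possible target grammars with nonterminals in $\{1,\dots,\nu\}$ and start symbol 1. Then $|\mathcal G_\nu|\le(\nu^2+\nu+2)^{\nu|\Sigma|}$.

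The algorithm is shown in Fig. 1. At every moment, $V$ denotes the set of members of $\mathcal G_\nu$ consistent with all answers so far, and $l\ge1$ denotes the greatest length of a counterexample so far. The values $\delta$ and $F$ are as in Lemma 13. The learner halts when an equivalence query is answered "yes."

```
ν := 1;
repeat
  while V is empty do ν := 2ν;
  ask EQUIV(G) for the first G in V;
  if V is not empty then
    if some w with |w| ≤ 4l is generated by a fraction
       of V strictly between δ and 1 − δ then
      ask MEMBER(w);
    else
      find a simple deterministic grammar H in 2-standard
        form with the fewest nonterminals which agrees
        with F on all words of length at most l;
      ask EQUIV(H);
    end-if
  end-if
until (forever)
```

**Fig. 1** A learner with quadratically many queries.

**Proof of Theorem 4 :** Once $\nu\ge|N_t|$, the set $V$ always contains a copy of the target. Hence $\nu<2|N_t|$ throughout. The first query of each round ends the run or removes a member of $V$. So the learner terminates with a correct grammar. By Lemma 13, it has polynomial hypotheses.

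A membership query removes at least a $\delta$ fraction of $V$. If a counterexample to $H$ has length at most $l$, then the target disagrees with $F$ on it, so it removes at least a $1-\delta$ fraction. Thus every completed round empties $V$, increases $l$, or removes at least a $\delta$ fraction of $V$.

Consider any moment, with the current value of $l$. So far $V$ has been emptied $O(\log(n+1))$ times, and $l$ has increased at most $l$ times. For each $\nu$, the number of other completed rounds is at most
$$64\nu l^2\ln|\mathcal G_\nu|=O(|\Sigma|\nu^2l^2\log(\nu+1)).$$
Summing over $\nu=1,2,4,\dots$ gives the query bound.

The set $V$ need not be stored. Each query can be computed from the list of answers by enumerating words and grammars of polynomial size. This takes polynomial space. □

The learner does not use oversized hypotheses to force long counterexamples. If $H$ has no counterexample of length at most $l$, then $G_t$ was itself a candidate for $H$, so $H$ has at most $|N_t|$ nonterminals.

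## 8. Extended Equivalence Queries

The language $K$ of Section 5 has a small context-free grammar, so Theorem 5 needs another family.

Let $\Sigma=\{0,1,a\}$, $r\ge1$ and $D\ge7$. For $\pi\in\{1,\dots,D\}^r$, let $G_\pi$ have start symbol $S_1$ and, for $1\le h\le r$, the rules
$$
\begin{aligned}
S_h&\to0\,S_{h+1}, & S_h&\to1\,S_{h+1}[a^{\pi_h}],\\
S_{r+h}&\to0\,S_{r+h+1}[a^{D}], & S_{r+h}&\to1\,S_{r+h+1}[a^{D-\pi_h}].
\end{aligned}
$$
Here $S_{2r+1}$ stands for the empty string. The grammar has $O(r\log D)$ nonterminals, and
$$L(G_\pi)=\{\,xy\,a^{\,rD+\sum_h(x_h-y_h)\pi_h}\mid x,y\in\{0,1\}^r\,\}.$$
These languages are distinct. The set $Q'=\{0^{2r}a^{rD},\,1^{2r}a^{rD}\}$ is a representative sample of every $G_\pi$, and every $L(G_\pi)$ contains
$$K'=\{xx\,a^{rD}\mid x\in\{0,1\}^r\}.$$

A word outside $K'$ belongs to at most a $1/D$ fraction of the languages. Indeed, if it belongs to one of them, it has $x_h\ne y_h$ for some $h$. Once the other coordinates of $\pi$ are fixed, its length determines $\pi_h$.

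The next lemma is the usual interchange argument for squares; compare Filmus [6]. We include it because we need a bound on the length of the counterexample.

**Lemma 14:** There is a constant $c_0>0$ such that every context-free grammar of size less than $c_02^{r/2}/r^2$ disagrees with $K'$ on a word $ya^j$ with $y\in\{0,1\}^{2r}$ and $j\le2rD$.

**Proof :** A grammar can be put into Chomsky normal form, preserving its nonempty words, with a number of nonterminals linear in its size. So we may assume that it is in this form and has fewer than $2^{r/2}/(2r^2)$ nonterminals. We may also assume that it generates all of $K'$.

For each $x$, take a derivation tree of $xx\,a^{rD}$. Descend from the root, always to a child covering the most binary positions, until at most $r$ of them are covered. The binary positions covered by this node form an interval $I$ with $r/2<|I|\le r$.

There are at most $2r^2$ such intervals. So more than $2^{r/2}$ words $x$ give the same interval $I$ and the same nonterminal. Fixing $xx$ on $I$ leaves fewer than $2^{r/2}$ choices for $x$. Hence two of these words, $x$ and $x'$, have squares which differ on $I$.

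In the tree for $x$, replace the chosen subtree by the one for $x'$. We obtain a generated word $ya^j$ with $|y|=2r$ and $j\le2rD$. Some position of $I$ has changed, while its partner at distance $r$ lies outside $I$. So $ya^j\notin K'$. □

Call a hypothesis *large* if its size is at least $c_02^{r/2}/r^2$. The *ideal answer* to a membership query is the answer for $K'$. The ideal answer to a hypothesis which is not large is the first word provided by Lemma 14.

**Lemma 15:** For every learner, there is a run with some target $G_\pi$ and sample $Q'$ in which $\lfloor D/2\rfloor$ queries are answered or a large hypothesis is proposed, and all answers up to that point are ideal.

**Proof :** Let the teacher for $G_\pi$ give the ideal answer whenever it is defined and correct. An ideal answer classifies one word according to $K'$, so it is incorrect for at most a $1/D$ fraction of the vectors $\pi$.

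Fix the random choices of the learner and supply ideal answers. Stop after $\lfloor D/2\rfloor$ answers or at the first large hypothesis. For at least half of the vectors $\pi$, this is the actual run.

If neither stopping event occurs, the learner is correct for at most one of these vectors. If this were so for all random choices, its success probability on a uniformly random $\pi$ would be at most $1/2+D^{-r}<2/3$. □

**Proof of Theorem 5 :** Let $p$ bound the sizes of the hypotheses, and let $l$ be large. Choose $r=\Theta(\log l)$ with $c_02^{r/2}/r^2>p(l,l)$, and put $D=\lfloor l/(2r)\rfloor-1$. The targets have at most $n$ nonterminals for some $n=O(\log^2l)$, so $n\le l$.

The sample words and the ideal counterexamples have length at most $2r+2rD\le l$. Thus no large hypothesis is proposed while the answers are ideal. Lemma 15 gives $f(n,l)\ge\lfloor D/2\rfloor=\Omega(l/\log l)$. □

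**Proof of Corollary 6 :** Take $r=\lceil\log D\rceil$. The targets have $O(\log^2D)$ nonterminals. Each sample word and each ideal counterexample has a straight-line program of size $O(\log D)$.

While the answers are ideal, the supposed learner therefore uses time polynomial in $\log D$. For large $D$, it can neither write a large hypothesis nor ask $\lfloor D/2\rfloor$ queries. This contradicts Lemma 15. □

## 9. Conclusion

The length parameter in the theorem of Tajima, Tomita and Wakatsuki cannot be removed by counting only queries or by compressing the words. For learners with hypotheses of polynomial size, and up to factors polynomial in $n$ and $\log l$, the number of queries needed is $l^2$. This is so with or without a representative sample.

Three questions are not settled here. Our two bounds differ by a factor of about $n$. The learner which attains the quadratic bound is only shown to work in polynomial space. For extended equivalence queries, we have only placed the optimal exponent of $l$ between 1 and 2.
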